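# A CURVATURE CHARACTERIZATION OF SOLUTION SETS OF CONVEX PROGRAMS ON RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

We consider the minimization of a real-valued, possibly non-smooth, geodesically convex function over a convex subset of a finite-dimensional Riemannian manifold. The solution set carries a distinguished subgradient which is a parallel normal Jacobi field along every geodesic of solutions, and which characterizes the set in terms of any one of its points. Our main results are converses. For compact convex sets in a sufficiently small ball of any Riemannian manifold, we determine exactly which subdifferentials and which pointed normal cones can occur in the directions normal to a solution set. On a Hadamard manifold we determine these subdifferentials for compact solution sets of any size, and deduce exactly which compact sets are solution sets of programs whose constraint raises the optimal value. Examples show that neither the smallness in the first converse nor the compactness in the second can be dropped.

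convex programs * solution sets * non-smooth optimization * Riemannian manifolds * Jacobi operator

This paper asks what a set of solutions forces on the first-order data of a convex program. In $R^n$, Mangasarian [9] showed that the gradient of the objective is constant on the solution set and orthogonal to it, and that these conditions single out the solutions among the feasible points. For non-smooth objectives he showed that the subdifferential is constant on the relative interior of the solution set. Burke and Ferris [4] showed that the subgradients satisfying the minimum principle are the same at all solutions. Later work relaxed the convexity of the objective (see Ivanov [6]) or left Euclidean space. Barani and Hosseini [1] gave a gradient characterization for smooth convex programs on Riemannian manifolds, and [14] gives multiplier characterizations for non-smooth semi-infinite programs on Hadamard manifolds.

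On a manifold the transcribed Euclidean conditions are incomplete, because curvature imposes a further one. For tangent cones of convex sets this condition was found by Lytchak and Petrunin [8]. We first use it to strengthen the characterization of [9], with no assumption of differentiability, completeness or sign of curvature (Theorem 1). We then prove that the resulting list of conditions is complete in two settings: for the objective and a pointed normal cone together, along small compact sets in any manifold (Theorem 2), and for the objective, along all compact convex sets in a Hadamard manifold (Theorem 3). To our knowledge these converses are new.

Throughout, $M$ is a smooth finite-dimensional Riemannian manifold without boundary; see [7] for background. Geodesics are parametrized by $[0,1]$ unless otherwise stated, and $P_t$ is parallel transport along a geodesic $\gamma$ from $\gamma(0)$ to $\gamma(t)$. The Jacobi operator $R_uw:=R(w,u)u$ is self-adjoint, and the Jacobi equation is $J''+R_{\dot\gamma}J=0$. A *convex ball* is an open ball within which any two points $p,x$ are joined by exactly one geodesic, this geodesic being minimizing and its initial velocity $\log_px$ being smooth in $(p,x)$. All small balls about a point are convex. A *Hadamard manifold* is complete, simply connected and of non-positive sectional curvature. There $\log_px$ is defined globally and the distance $d$ is convex on $M\times M$ [3, Chapter II.2].

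A function $f:M\to R$ is *convex* if it is convex along every geodesic; it is then locally Lipschitz [13]. A function defined only near the feasible set is covered by shrinking $M$. A set $X$ is *convex* if any two of its points are joined by a geodesic in $X$, and each of its points is the centre of a convex ball $B$ such that $X$ contains the geodesic of $B$ between any two points of $X\cap B$. In a convex ball or a Hadamard manifold this is the usual notion. A *convex program* is a problem

$$\min_{x\in X}f(x)\tag{1}$$

with such $f$ and $X$. Its solution set $\bar X$ is assumed non-empty. A geodesic in $X$ with both ends in $\bar X$ lies in $\bar X$, so $\bar X$ is convex.

Let $g$ be $f$ or the indicator function $\delta_X$, and let $g(x)$ be finite. The subdifferential $\partial g(x)$ is the closed convex set of all $v\in T_xM$ with $g(z)\ge g(x)+\langle v,\log_xz\rangle+o(d(x,z))$. The normal cone is $N_X:=\partial\delta_X$. If $g$ is convex along a geodesic $\gamma$ starting at $x$, then

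$$g(\gamma(1))\ge g(x)+\langle v,\dot\gamma(0)\rangle\quad\text{for all }v\in\partial g(x).\tag{2}$$

For a convex set $C$ and $x\in C$, let $C^\perp(x)$ be the space of vectors orthogonal to the initial velocities of all geodesics in $C$ that start at $x$. A field of closed convex sets $D(x)\subset T_xM$, $x\in C$, is called *admissible* if, for every geodesic $\gamma$ in $C$,

$$D(\gamma(0))\perp\dot\gamma(0),\qquad P_1D(\gamma(0))=D(\gamma(1)),\qquad e^{sR_{\dot\gamma(0)}}D(\gamma(0))\subset D(\gamma(0))\quad(s\ge0).\tag{3}$$

A vector field $V$ on $C$ is called *flat* if $\{V\}$ is admissible. This means that along every geodesic $\gamma$ in $C$ the field is normal and parallel and satisfies $R_{\dot\gamma}V=0$.

Our first lemma is in substance dual to [8, Key lemma 2.1], whose part on parallel transport goes back to Petrunin [10]. That result concerns tangent cones of a closed convex set along an open geodesic. We give a direct proof for subdifferentials which also covers the boundary points of $\bar X$.

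**Lemma 1.** *For every convex program* (1), *the fields $\partial f\cap\bar X^\perp$ and $N_X\cap\bar X^\perp$ are admissible on $\bar X$.*

**Proof.** Let $g$ be $f$ or $\delta_X$, and let $\gamma$ be a geodesic in $\bar X$. Identify the tangent spaces along $\gamma$ by parallel transport, and put $D_t:=\partial g(\gamma(t))\cap\bar X^\perp(\gamma(t))$. The first condition in (3) holds by definition.

By compactness, all sufficiently short subarcs $\gamma([\tau,t])$ lie in convex balls $B$ on which $g$ and $\delta_{\bar X}$ are convex. For $v\in D_\tau$, the smooth function

$$h(z):=g(\gamma(\tau))+\langle v,\log_{\gamma(\tau)}z\rangle$$

satisfies $h\le g$ on $B$ by (2). On $\bar X\cap B$ both functions equal the same constant. Hence $\nabla h(\gamma(t))\in D_t$.

Put $\theta:=t-\tau$, which may have either sign. By the Jacobi equation, the differential of $\exp_{\gamma(\tau)}$ at $\theta\dot\gamma(\tau)$ is $I-\frac16\theta^2R_{\dot\gamma(\tau)}+O(|\theta|^3)$. Its inverse adjoint $T_{\tau,t}$ maps $v$ to $\nabla h(\gamma(t))$. Thus, uniformly in $\tau$,

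$$T_{\tau,t}D_\tau\subset D_t,\qquad T_{\tau,t}=I+\tfrac16\theta^2R_{\dot\gamma(\tau)}+O(|\theta|^3).\tag{4}$$

Divide any subinterval of $[0,1]$ into $k$ equal steps, in either direction. The product of the corresponding operators is $I+O(1/k)$. As the sets $D_t$ are closed, they all coincide. Finally, with $\theta=\sqrt{6s/k}$, the operators $(T_{0,\theta})^k$ map $D_0$ into itself and converge to $e^{sR_{\dot\gamma(0)}}$ as $k\to\infty$. $\square$

Suppose that $x$ is a relative interior point of $\bar X$, in the sense that every geodesic in $\bar X$ starting at $x$ can be prolonged backwards in $\bar X$. Then (2) shows that $\partial f(x)$ and $N_X(x)$ lie in $\bar X^\perp(x)$. At such points Lemma 1 describes the whole subdifferential and the whole normal cone.

The next theorem extracts from Lemma 1 a single subgradient on which the curvature vanishes.

**Theorem 1** (Characterization of the solution set of a convex program on a manifold). *For every convex program* (1), *the sets $\Lambda(x):=\partial f(x)\cap(-N_X(x))$, $x\in\bar X$, are non-empty and compact and form an admissible field. Their elements of least norm form a flat field $V$ on $\bar X$.*

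*Let $\bar x\in\bar X$ and $\bar v:=V(\bar x)$. For each $x\in X$ choose any geodesic $\gamma$ in $X$ from $\bar x$ to $x$. Then $\bar X=S_1=S_2=S_3$, where*

$$\begin{aligned}
S_1&:=\{x\in X\mid\langle\bar v,\dot\gamma(0)\rangle=0,\ \ P_t\bar v\in\partial f(\gamma(t))\text{ and }R_{\dot\gamma(t)}P_t\bar v=0\text{ for all }t\in[0,1]\},\\
S_2&:=\{x\in X\mid\langle\bar v,\dot\gamma(0)\rangle\le0,\ \ P_1\bar v\in\partial f(x)\},\\
S_3&:=\{x\in X\mid\langle w,\dot\gamma(1)\rangle\le0\text{ for some }w\in\partial f(x)\}.
\end{aligned}$$

**Proof.** Let $x\in\bar X$. The set $\Lambda(x)$ is compact because $f$ is locally Lipschitz. Its non-emptiness is the usual minimum principle, whose proof we recall. Let $\mathcal T$ be the closed cone generated by the initial velocities of geodesics in $X$ starting at $x$. The midpoint of $\exp_x(2tw_1)$ and $\exp_x(2tw_2)$ is $\exp_x(t(w_1+w_2)+o(t))$. Hence $\mathcal T$ is convex and the directional derivative $f'(x;\cdot)$ is sublinear. Since $f'(x;\cdot)\ge0$ on $\mathcal T$, the Euclidean minimum principle [12, Theorem 27.4] gives a vector $v$ with $\langle v,\cdot\rangle\le f'(x;\cdot)$ everywhere and $\langle v,\cdot\rangle\ge0$ on $\mathcal T$. Thus $v\in\Lambda(x)$.

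Applying (2) to both $f$ and $\delta_X$ along geodesics in $\bar X$ gives $\Lambda\subset\bar X^\perp$. So $\Lambda$ is admissible by Lemma 1.

We now show that the least-norm element $V$ of any admissible field $D$ of non-empty compact sets is flat. It is normal, and it is parallel because parallel transport is an isometry. Let $u$ be the initial velocity of a geodesic in the underlying set starting at $x$. The curve $e^{sR_u}V(x)$, $s\ge0$, stays in the compact set $D(x)$. Therefore $V(x)$ has no component in an eigenspace of $R_u$ with positive eigenvalue, and the curve converges to the orthogonal projection of $V(x)$ on $\ker R_u$. This projection lies in $D(x)$, so by minimality of the norm it equals $V(x)$. Hence $R_uV(x)=0$.

If $x\in\bar X$, then $\gamma$ lies in $\bar X$ and $P_t\bar v=V(\gamma(t))$, so $x\in S_1$. Clearly $S_1\subset S_2\subset S_3$. If $x\in S_3$, then (2) along the reversed geodesic gives $f(\bar x)\ge f(x)-\langle w,\dot\gamma(1)\rangle\ge f(x)$, so $x\in\bar X$. $\square$

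For $M=R^n$, Lemma 1 and Theorem 1 give Theorems 1 and 1a of [9] and, for real-valued objectives on $R^n$, the invariance of $\Lambda$ proved in [4]. Note that $\bar v=0$ exactly when $0\in\partial f(\bar x)$, that is, when $\bar x$ is an unconstrained local minimizer of $f$. The curvature condition has consequences with no Euclidean counterpart.

**Corollary 1** (Consequences of the curvature at one solution). *Let $\bar x\in\bar X$.*

(a) *If $R_u\bar v\ne0$ for every non-zero $u\perp\bar v$, then $\bar X=\{\bar x\}$. This holds if $0\notin\partial f(\bar x)$ and no sectional curvature at $\bar x$ is zero.*

(b) *If all sectional curvatures at $\bar x$ are positive and $\bar X\neq\{\bar x\}$, then $\partial f=\{0\}$ on the relative interior of $\bar X$.*

**Proof.** Part (a) follows from $\bar X=S_1$. For (b), let $u\ne0$ be the initial velocity of a geodesic in $\bar X$ starting at $\bar x$. The operator $R_u$ is positive definite on $u^\perp$, so the non-empty bounded invariant set $\partial f(\bar x)\cap\bar X^\perp(\bar x)$ is $\{0\}$. Lemma 1 carries this to all of $\bar X$. $\square$

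The characterization becomes explicit on the positive definite real symmetric matrices with the metric $\langle a,b\rangle_x=\operatorname{tr}(x^{-1}ax^{-1}b)$. Convex programs on this manifold need not be convex in the ordinary sense. Congruences are isometries, so we may assume that the identity matrix is a solution. Write $\hat\partial f$ for the Fréchet subdifferential with respect to the ordinary trace inner product.

**Corollary 2** (Solution sets over positive definite matrices). *Let $I\in\bar X$, let $v:=V(I)$, and let*

$$\Sigma_v:=\{x\succ0\mid xv=vx,\ \operatorname{tr}(v\log x)=0\}.$$

*Then $\bar X=\{x\in X\cap\Sigma_v\mid vx^{-1}\in\hat\partial f(x)\}$. In particular, every solution is block diagonal with respect to the eigenspaces of $v$.*

**Proof.** With $u=\log x$, the standard formulas are $\gamma(t)=e^{tu}$, $P_tv=e^{tu/2}ve^{tu/2}$ and $R_uv=-\frac14[[v,u],u]$. Since $\langle R_uv,v\rangle=-\frac14\|[u,v]\|^2$, we have $R_uv=0$ exactly when $x$ commutes with $v$, and then $P_1v=xv$. Also $\hat\partial f(x)=x^{-1}\partial f(x)x^{-1}$. The stated set therefore lies between $S_1$ and $S_2$. $\square$

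We turn to the converse problem of building a program from admissible fields on a set $C$. In $R^n$ the support function of the prescribed subdifferential would serve as a starting point. On a curved manifold even $x\mapsto\langle v,\log_px\rangle$ is in general not convex. We shall instead let the base point $p$ vary over $C$, add a quadratic term which produces joint convexity in $(x,p)$, and minimize over $p$. This needs no regularity of the boundary of $C$.

In what follows $p(s)$ and $x(s)=\exp_{p(s)}y(s)$ are two geodesics, $u:=\dot p$, and primes denote derivatives in $s$, covariant along $p$ for vector fields. Observe that

$$y'=\dot x-\dot p\quad\text{wherever }y=0.\tag{5}$$

**Lemma 2.** *For each compact $K\subset M$ there are $\varepsilon_0,c>0$ such that, wherever $p\in K$ and $|y|\le\varepsilon_0$,*

$$|y''+R_uy|\le c\,(|y'|^2+|y|^2|u|^2).$$

**Proof.** The map $(p,y)\mapsto(p,\exp_py)$ is a diffeomorphism near the zero section. Pulling back the geodesic equation of $M\times M$, which is quadratic in the velocities, gives

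$$y''=Q_1(p,y)[u,u]+Q_2(p,y)[u,y']+Q_3(p,y)[y',y'],$$

where the bilinear maps $Q_i$ depend smoothly on $(p,y)$.

Fix the geodesic $p(s)$, and let $x_\tau(s)$ be the geodesic with data $y=\tau a$, $y'=\tau b$ at $s=s_0$. Then $x_0=p$, and $\partial_\tau y_\tau|_{\tau=0}$ is a Jacobi field with value $a$ at $s_0$. Hence $y_\tau''(s_0)=-\tau R_ua+O(\tau^2)$. Since $a$ and $b$ are arbitrary, comparison of the terms of order $0$ and $1$ in $\tau$ gives

$$Q_1(p,y)[u,u]=-R_uy+O(|y|^2|u|^2),\qquad Q_2(p,0)=0.$$

So $|y''+R_uy|=O(|y|^2|u|^2+|y||u||y'|+|y'|^2)$, uniformly for $p\in K$ and small $y$. $\square$

We work in two situations. In each, $C$ is a non-empty compact convex subset of a ball $B(o,r)$, and $A:=c(16+2r^2)$.

**(L)** $M$ is arbitrary and $r\le r_0$, where $r_0$ depends only on $M$ and $o$ and is chosen as follows. Take a compact neighbourhood $K$ of $o$, the constants $\varepsilon_0,c$ of Lemma 2, and $\kappa$ with $\|R_u\|\le\kappa|u|^2$ on $K$. For all $r\le r_0$ we require that $B(o,r)\subset K$ be a convex ball on which the Hessian of $d(o,\cdot)^2$ is at least the metric, and that

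$$2r\le\varepsilon_0,\qquad Ar\le\tfrac1{16},\qquad\kappa r^2\le\tfrac1{16}.$$

Put $U:=B(o,r)$ and $\Omega:=U\times C$.

**(H)** $M$ is a Hadamard manifold and $r$ is arbitrary. Apply Lemma 2 with $K=C$. Put $U:=M$, $\varepsilon:=\min\{\varepsilon_0,1/(4A)\}$ and $\Omega:=\{(x,p)\in M\times C\mid d(x,p)\le\varepsilon\}$.

In both situations $\Omega$ is convex. On $\Omega$ define

$$q(x,p):=\frac{8A\,d(x,p)^2}{\psi(p)},\qquad\psi(p):=2-\frac{d(o,p)^2}{r^2}.$$

**Lemma 3.** *Along every geodesic $(x(s),p(s))$ in $\Omega$, with $y=\log_px$,*

$$q''\ge|y''+R_uy|\quad\text{in (H)},\qquad q''\ge|y''+R_uy|+\kappa|u|^2q\quad\text{in (L)}.$$

**Proof.** Along $p(s)$ we have $1\le\psi\le2$, $|\psi'|\le2|u|/r$ and $\psi''\le-|u|^2/r^2$. Put

$$z:=y'-\frac{\psi'}\psi y,\qquad W:=2|z|^2+\frac{|y|^2|u|^2}{2r^2}.$$

Since $|y'|^2\le2|z|^2+8|y|^2|u|^2/r^2$, Lemma 2 gives

$$|y''+R_uy|\le AW.\tag{6}$$

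Direct differentiation and (6) give

$$\psi\Big(\frac{|y|^2}\psi\Big)''=2|z|^2-\frac{\psi''}\psi|y|^2+2\langle y,y''\rangle\ge(1-2A|y|)W-2\langle R_uy,y\rangle.\tag{7}$$

In (H) we have $2A|y|\le\frac12$ and $\langle R_uy,y\rangle\le0$. In (L) we have $2A|y|\le4Ar\le\frac14$ and $2\langle R_uy,y\rangle\le4\kappa r^2W\le\frac14W$. In both cases the right side of (7) is at least $W/2$, so $q''\ge2AW$. In (L), moreover, $\kappa|u|^2q\le16A\kappa r^2W\le AW$. Both assertions now follow from (6). $\square$

We shall use an elementary barrier principle in the manner of Calabi [5]. A continuous function $\phi$ on an interval is convex if, at each interior point $s_0$, it has a smooth minorant $\phi_0$ with $\phi_0(s_0)=\phi(s_0)$ and $\phi_0''(s_0)\ge0$. Indeed, $\phi+\delta s^2-\ell$ then has no interior local maximum for any $\delta>0$ and any affine $\ell$. We write $\sigma_D(y):=\max_{v\in D}\langle v,y\rangle$.

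**Lemma 4.** *In situation* (L) *or* (H), *let $D$ be an admissible field of non-empty compact sets on $C$. There is a convex $f:U\to R$ with $f=0$ and $\partial f=D$ on $C$, such that*

$$f(x)\ge\sigma_{D(p)}(\log_px)\quad\text{for all }x\in U,\ p\in C,\tag{8}$$

*with strict inequality when $x\notin C$.*

**Proof.** The number $L:=\max\{|v|\mid v\in D(p)\}$ does not depend on $p$. We first show that

$$G(x,p):=\sigma_{D(p)}(\log_px)+Lq(x,p)$$

is convex on $\Omega$. Along a geodesic of $\Omega$ use a parallel frame on $p(s)$, so that $D$ is a fixed set. Given $s_0$, let $v\in D$ maximize $\langle v,y(s_0)\rangle$. By (3), at $s_0$ we have $\langle e^{\tau R_u}v,y\rangle\le\langle v,y\rangle$ for all $\tau\ge0$, and hence $\langle v,R_uy\rangle\le0$. The function $\langle v,y(s)\rangle+Lq(s)$ is a minorant of $G$ touching it at $s_0$. By Lemma 3, its second derivative there is at least

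$$-\langle v,R_uy\rangle-L|y''+R_uy|+Lq''\ge0.$$

The barrier principle shows that $G$ is convex.

In (L) put $\tilde G:=G$. In (H) choose $\mu>0$ with $|G|\le\mu$ on $\Omega$, and let $H(x,p):=(8\mu/\varepsilon)(d(x,p)-\varepsilon/2)$. This function is convex, is below $G$ where $d\le\varepsilon/4$, and is above $G$ where $3\varepsilon/4\le d\le\varepsilon$. Put $\tilde G:=\max\{G,H\}$ on $\Omega$ and $\tilde G:=H$ on the rest of $M\times C$. In both situations $\tilde G$ is convex on $U\times C$, since convexity along a geodesic is a local property, and $\tilde G=G$ near the diagonal.

Fix $p_0\in C$, and follow the geodesic from $(p_0,p_0)$ to any $(x,p)\in U\times C$. At its start $\tilde G=0$ and $y=0$, and by (5), $y'=\log_{p_0}x-\log_{p_0}p$. As $D(p_0)\perp\log_{p_0}p$, the initial right derivative of $\tilde G$ is $\sigma_{D(p_0)}(\log_{p_0}x)$. By convexity this number is a lower bound for $\tilde G(x,p)$. Hence $f_0(x):=\inf_{p\in C}\tilde G(x,p)$ is finite and satisfies (8). It is convex, being the infimum over a convex set of a jointly convex function. Also,

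$$f_0(x)\le\tilde G(x,p_0)=\sigma_{D(p_0)}(\log_{p_0}x)+O(d(x,p_0)^2)\quad\text{as }x\to p_0.$$

Let $f_1(x):=\min_{p\in C}q(x,p)$ in (L), and $f_1(x):=d(x,C)^2$ in (H). This function is convex, is positive off $C$, and satisfies $0\le f_1(x)=O(d(x,p_0)^2)$. So $f:=f_0+f_1$ satisfies (8), strictly off $C$, and $f(\exp_{p_0}w)=\sigma_{D(p_0)}(w)+O(|w|^2)$. Thus $f(p_0)=0$ and $\partial f(p_0)=D(p_0)$. $\square$

We can now prove the local converse. A cone is *pointed* if it contains no line. Every normal cone of a convex set with non-empty interior in a convex ball is pointed.

**Theorem 2** (Exact first-order data of small solution sets). *Every point $o$ of a Riemannian manifold has a radius $r_0>0$ with the following property. Let $U=B(o,r)$ with $r\le r_0$, and let $C\subset U$ be non-empty, compact and convex. On $C$ let $D$ be a field of compact convex sets and $N$ a field of pointed closed convex cones. The following are equivalent.*

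(a) *Some convex program on $U$ has $\bar X=C$, $\partial f\cap C^\perp=D$ and $N_X\cap C^\perp=N$.*

(b) *$D$ and $N$ are admissible, and $D(p)\cap(-N(p))\ne\emptyset$ for some $p\in C$.*

*If* (b) *holds, the program can be chosen so that $X$ is closed in $U$ with non-empty interior, and $\partial f=D$ and $N_X=N$ at every point of $C$.*

**Proof** (Necessity). Lemma 1 and Theorem 1 show that (a) implies (b).

(Sufficiency). We are in situation (L). Take $f$ from Lemma 4. If $N=\{0\}$, put $X:=U$ and go to the last paragraph of the proof. Otherwise define

$$m(x,p):=\max_{v\in N(p),\,|v|=1}\langle v,\log_px\rangle+q(x,p),\qquad Z:=\{(x,p)\in U\times C\mid m(x,p)\le0\},$$

and let $X$ be the projection of $Z$ to $U$. Then $C\subset X$. The function $m$ is continuous, because $N$ is obtained by parallel transport from any one point of $C$. As $C$ is compact, $X$ is closed in $U$.

We claim that $Z$, and hence $X$, is convex. Consider a geodesic in $U\times C$ with both ends in $Z$, and again use a parallel frame. Let $v$ attain the maximum defining $m$ at $s_0$. The unit vectors $e^{\tau R_u}v/|e^{\tau R_u}v|$, $\tau\ge0$, lie in $N$. Differentiating at $\tau=0$ gives, at $s_0$,

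$$\langle R_uv,y\rangle\le\langle R_uv,v\rangle\langle v,y\rangle=\langle R_uv,v\rangle(m-q)\le\kappa|u|^2(|m|+q).$$

By Lemma 3, the touching minorant $\langle v,y(s)\rangle+q(s)$ of $m$ therefore has second derivative at least $-\kappa|u|^2|m(s_0)|$ at $s_0$.

Suppose that the maximum $\mu$ of $m$ along the geodesic is positive. Let $(a,b)$ be a component of $\{s\mid m(s)>0\}$ on which it is attained. By the barrier principle,

$$m(s)+\tfrac12\kappa|u|^2\mu\,(s-a)(s-b)$$

is convex on $[a,b]$, and it vanishes at both ends. Hence $\mu\le\kappa|u|^2\mu/8$. This is impossible, because $\kappa|u|^2\le4\kappa r^2\le\frac14$. The claim follows.

Next we show that $N_X(p_0)=N(p_0)$ for $p_0\in C$. Let $v\in N(p_0)$ and $(x,p)\in Z$. The geodesic from $(p_0,p_0)$ to $(x,p)$ lies in $Z$, so $\langle v,y(s)\rangle\le0$ along it. Differentiating at $s=0$, and using (5) and $v\perp\log_{p_0}p$, we get

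$$\langle v,\log_{p_0}x\rangle\le0\quad\text{for all }x\in X,\ v\in N(p_0).\tag{9}$$

Thus $N(p_0)\subset N_X(p_0)$. For the reverse inclusion, the polar cone $N(p_0)^\circ$ has non-empty interior because $N(p_0)$ is pointed. For $w$ in this interior, $m(\exp_{p_0}(tw),p_0)<0$ for small $t>0$, so $\exp_{p_0}(tw)$ is an interior point of $X$. Every element of $N_X(p_0)$ therefore has a non-positive product with all such $w$, and lies in $N(p_0)^{\circ\circ}=N(p_0)$.

Finally, take $v\in D(p)\cap(-N(p))$. By (8) and (9), the latter being trivial if $N=\{0\}$, we have $f(x)\ge\langle v,\log_px\rangle\ge0$ on $X$. The first inequality is strict off $C$, while $f=0$ on $C$. Hence $\bar X=C$. $\square$

The part of Theorem 2 that concerns $N$ is a local converse, for pointed normal cones, to the key lemma of [8]. The closest earlier construction we know is that of Qiu [11], who uses narrow parallel cones along a short geodesic to produce convex bodies with a geodesic segment in their boundary. Theorem 2 realizes every admissible pointed cone exactly, along a set of any dimension, and does so together with a prescribed subdifferential.

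On a Hadamard manifold the subdifferential can be prescribed with no restriction on the size of the compact set.

**Theorem 3** (Exact subdifferentials on compact solution sets in a Hadamard manifold). *Let $C$ be a non-empty compact convex subset of a Hadamard manifold $M$, and let $D$ be a field of non-empty compact convex sets on $C$. There is a convex program on $M$ with $\bar X=C$ and $\partial f\cap C^\perp=D$ if and only if $D$ is admissible. In that case one can choose $X$ closed with non-empty interior, $\partial f=D$ on all of $C$, and the field $V$ of Theorem 1 equal to the least-norm element of $D$.*

**Proof.** Necessity is Lemma 1. For sufficiency, take $f$ from Lemma 4 in situation (H). Let $V$ be the least-norm element of $D$, which is flat by the proof of Theorem 1. If $V=0$, take $X=M$. Then $f>0$ off $C$ by (8), and we are done.

If $V\ne0$, apply Lemma 4 also to the admissible field $\{-V\}$. This gives a convex $g$ with $g=0$ and $\partial g=\{-V\}$ on $C$. Since $0\notin\partial g$ there, $g$ takes negative values. So $X:=\{g\le0\}$ is closed and convex, contains $C$ and has non-empty interior. For $x\in X$ and $p\in C$, inequality (8) for $f$ and for $g$ gives

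$$f(x)\ge\langle V(p),\log_px\rangle\ge-g(x)\ge0,$$

the first inequality being strict off $C$. Hence $\bar X=C$ and $-V(p)\in N_X(p)$. So $V(p)\in\Lambda(p)\subset D(p)$, and $V(p)$ has least norm in $\Lambda(p)$. $\square$

For instance, let $C$ be a geodesic segment, and identify its normal spaces by parallel transport. In real hyperbolic space the possible sets $D$ are exactly the compact convex sets containing the origin. In complex hyperbolic space with curvature in $[-4,-1]$, write a normal vector as $(a,b)$ according to the eigenvalues $-4$ and $-1$ of the unit-speed Jacobi operator. The possible sets are then exactly the non-empty compact convex sets invariant under $(a,b)\mapsto(\lambda^4a,\lambda b)$ for $0\le\lambda\le1$. So for non-smooth objectives (3) says more than the existence of a flat subgradient.

Theorem 3 also identifies the solution sets themselves. Call the constraint *active* if $\min_Xf>\inf_Mf$.

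**Corollary 3** (Compact solution sets with an active constraint). *Let $M$ be a Hadamard manifold. A non-empty compact set is the solution set of a convex program on $M$ with active constraint if and only if it is convex and carries a non-zero flat field. All such programs have a unique solution if and only if no non-constant geodesic segment carries a non-zero parallel normal Jacobi field.*

**Proof.** By (2), the constraint is active exactly when the field $V$ of Theorem 1 is non-zero. The first assertion follows from Theorem 1 and from Theorem 3 with $D=\{V\}$. For the second, apply Theorem 1 to the segment between two solutions, and Theorem 3 to a segment carrying such a field. $\square$

On a Hadamard surface, a non-degenerate segment is thus such a solution set exactly when the Gauss curvature vanishes along it. No flat neighbourhood is needed. In Corollary 2, every compact convex subset of $\Sigma_v$ containing $I$ occurs as a solution set with $V(I)=v$. Indeed, the field $xv$ on $\Sigma_v$ satisfies (3) along geodesics starting at $I$, and the isometries $x\mapsto a^{1/2}xa^{1/2}$, $a\in\Sigma_v$, preserve both $\Sigma_v$ and this field.

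We close with two examples showing that the restrictions in the converses are needed. Both use the fact that $\omega(y)^2dt^2+|dy|^2$ is a Hadamard metric on $R\times R^n$ when $\omega$ is smooth, positive and convex [2].

**Example 1** (Smallness cannot be dropped in Theorem 2, even on a Hadamard manifold). Write $y=(\xi,\eta)$. Let $\omega$ be positive, convex, even in $\eta$, and equal to

$$1+\tfrac12(k^2\xi^2+\eta^2)+\xi\eta^2$$

near the origin. Such a function is obtained by cutting off the cubic term outside a small disc. Take $k$ so large that $\alpha:=\sinh k/\sinh3k<\beta^2$, where $\beta:=\sinh1/\sinh3$.

The axis $\gamma(t)=(t,0,0)$ is a geodesic. Along it $\partial_\xi$ and $\partial_\eta$ are parallel eigenvectors of the Jacobi operator, with eigenvalues $-k^2$ and $-1$. So $D=\{0\}$ and $N=\{-\lambda\partial_\xi\mid\lambda\ge0\}$ satisfy (b) of Theorem 2 on $C=\gamma([-2,2])$.

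Suppose that a convex set $X\supset C$ has $N_X\cap C^\perp=N$. By (2), $\xi\ge0$ at all points of $X$ with $|t|\le2$. Since $\partial_\eta\notin N$, the set $X$ is not contained in the totally geodesic plane $\eta=0$. Join a point of $X$ off this plane to $\gamma(-2)$, and join a point of that segment near $\gamma(-2)$ to $\gamma(2)$. This gives points $(-1,y)\in X$ with $\eta\ne0$ and $y$ arbitrarily small.

Let $(1,F(y))$ be the point at which the geodesic from $(-1,y)$ to $\gamma(2)$ crosses $t=1$. Geodesics near the axis satisfy $y_{tt}=\omega\nabla\omega+2\langle\nabla\omega,y_t\rangle y_t/\omega$. Up to terms of third order, this reads $\xi_{tt}=k^2\xi+\eta^2$ and $\eta_{tt}=\eta+2\xi\eta$. Using also the invariance of the plane $\eta=0$, we get

$$F(\xi,\eta)=\big(\alpha\xi-b\eta^2+O(|y|^3),\ \beta\eta+O(|y||\eta|)\big).$$

Here $b>0$, because the Dirichlet Green function of $d^2/dt^2-k^2$ is negative.

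By the symmetry $t\mapsto-t$, moving alternately towards $\gamma(2)$ and $\gamma(-2)$ shows that $((-1)^{j+1},F^j(y))\in X$ for all $j\ge0$. These iterates tend to $0$ and keep $\eta\ne0$. Since $\alpha<\beta^2$, each step decreases $\xi/\eta^2$ by at least $b/2$ as long as $\xi\ge0$, provided the initial $y$ is small enough. So $\xi$ eventually becomes negative, a contradiction.

**Example 2** (Compactness cannot be dropped in Theorem 3). On the surface $\omega^2dt^2+d\eta^2$ with $\omega=1+\eta^4$, the field $V=\partial_\eta$ is flat on the whole axis $\eta=0$. Suppose that a convex $f$ vanishes on the axis and has $\partial f=\{V\}$ there. Then $f(t,\eta)\ge\eta$ by (2), and $f(z)<0$ at some point $z$.

The unit-speed segments from $z$ to $(t,0)$ converge, as $t\to\infty$, to a ray on which $f\le f(z)$ and $|\eta|\le|\eta(z)|$. On this ray $\eta$ is bounded and $\eta\le f(z)<0$. The conserved quantity $a=\omega^2\dot t$ is non-zero, since $\eta$ is bounded. The geodesic equation $\ddot\eta=4a^2\eta^3/\omega^3$ then bounds $\ddot\eta$ above by a negative constant, which contradicts the boundedness of $\eta$.

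**References**

[1] A. Barani and S. Hosseini, "Characterization of solution sets of convex optimization problems in Riemannian manifolds", *Archiv der Mathematik* 114, 215–225 (2020).

[2] R.L. Bishop and B. O'Neill, "Manifolds of negative curvature", *Transactions of the American Mathematical Society* 145, 1–49 (1969).

[3] M.R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.

[4] J.V. Burke and M.C. Ferris, "Characterization of solution sets of convex programs", *Operations Research Letters* 10, 57–60 (1991).

[5] E. Calabi, "An extension of E. Hopf's maximum principle with an application to Riemannian geometry", *Duke Mathematical Journal* 25, 45–56 (1958).

[6] V.I. Ivanov, "Characterizations of solution sets of Fréchet differentiable problems with quasiconvex objective function", arXiv:1805.03847, 2018.

[7] J.M. Lee, *Introduction to Riemannian Manifolds*, 2nd edition, Springer, Cham, 2018.

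[8] A. Lytchak and A. Petrunin, "About every convex set in any generic Riemannian manifold", *Journal für die reine und angewandte Mathematik* 782, 235–245 (2022).

[9] O.L. Mangasarian, "A simple characterization of solution sets of convex programs", *Operations Research Letters* 7, 21–26 (1988).

[10] A. Petrunin, "Parallel transportation for Alexandrov space with curvature bounded below", *Geometric and Functional Analysis* 8, 123–148 (1998).

[11] H. Qiu, "Riemannian convex bodies with a boundary geodesic segment", arXiv:2611.02355, 2026.

[12] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[13] C. Udrişte, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer, Dordrecht, 1994.

[14] B.B. Upadhyay et al., "Characterizations of the solution set of nonsmooth semi-infinite programming problems on Hadamard manifolds", *RAIRO Operations Research* 58, 2817–2844 (2024).
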